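# The posterior Voronoi tessellation in Bayesian estimation of level sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gayraud and Rousseau estimate density level sets with a prior built from a Poisson–Voronoi tessellation and a Gaussian Markov field. We ask where the posterior puts the generating points. For every positive $C^2$ density on the unit square, the posterior contracts at the rate $\varepsilon_n=(\log n/n)^{2/7}$, which is faster than the usual rate $n^{-1/4}$ of planar histograms.

Suppose also that the level curves have nonzero curvature almost everywhere. Then this rate is exact, and the points line up along the gradient lines of the density. A typical tile has length of order $\sqrt{\varepsilon_n}$ along the level curve and width of order $\varepsilon_n$ across it. The rows of points are separated by empty corridors, which persist over any length tending to zero. Averaging over tessellations does not improve the rate: at a randomly chosen level, the Bayes estimate has a loss of exact order $\varepsilon_n$, while its posterior expected loss is of smaller order.

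**Résumé**

Pour toute densité strictement positive et de classe $C^2$ sur le carré, la loi a posteriori du modèle de Poisson–Voronoi se concentre à la vitesse $(\log n/n)^{2/7}$. Si la courbure des lignes de niveau est presque partout non nulle, cette vitesse est exacte et les points générateurs s'alignent le long des lignes de gradient. C'est alors aussi la vitesse exacte de l'estimateur bayésien d'un ensemble de niveau, pour un niveau tiré au hasard.

**Key words:** Bayesian nonparametrics, level sets, Voronoi tessellation, posterior contraction rate, anisotropic approximation.

**AMS subject classification:** Primary 62G20, 62C10; secondary 62G07, 60D05, 41A25.

## 1 Introduction

Let $X^{(n)}=(X_1,\dots,X_n)$ be an i.i.d. sample from a density $f_0$ on $E=[0,1]^2$. The level sets
$$G_\lambda=\{x\in E: f_0(x)\ge\lambda\}$$
locate the mass of the distribution, and their components are the clusters of Hartigan (1975). For their frequentist estimation, see Polonik (1995) and Tsybakov (1997).

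In *Nonparametric Bayesian estimation of level sets*, hereafter GR, Gayraud and Rousseau propose a Bayes estimate of $G_\lambda$ and study its consistency. Their prior, which follows Heikkinen and Arjas (1998), charges densities that are constant on the Voronoi tiles of a random point pattern $\xi$. Rates for Bayesian level set estimation were later obtained by Gayraud and Rousseau (2005), with an application to log-spline priors, and by Li and Ghosal (2021), through contraction in the supremum norm.

In GR the pattern $\xi$ is only a device for building a prior. Our question is what the posterior does with it. The prior favours no direction, so one might expect roughly round tiles, smaller where $f_0$ is steep. With $K$ such tiles the approximation error is of order $K^{-1/2}$, which leads to the rate $n^{-1/4}$. Up to logarithms, this is the planar rate at which the usual theory of partition priors stops; see Liu, Li and Wong (2017) and Ročková and van der Pas (2020).

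For a positive $C^2$ density whose level curves are curved almost everywhere, the answer is different. Put $\varepsilon_n=(\log n/n)^{2/7}$. Under the posterior the points form rows along the gradient lines of $f_0$. Within a row they are $O(\varepsilon_n)$ apart, whereas a typical point of $E$ is at distance of order $\sqrt{\varepsilon_n}$ from all of them. The tiles are thus needles tangent to the level curves. The order has long range: a gradient line started in an empty corridor stays in it over any length tending to zero, however slowly. The contraction rate is exactly $\varepsilon_n$. To our knowledge, neither this structure nor a rate better than $n^{-1/4}$ for general smooth densities has been obtained for a Voronoi prior.

The closest earlier work is in approximation theory. Kochurov (1995) and Davydov (2012) showed that step functions on $K$ arbitrary convex sets approximate smooth planar functions to order $K^{-2/3}$. Davydov also proved a matching lower bound for functions with a definite Hessian at some point; see Davydov, Kozynenko and Skorokhodov (2020) for extensions. Their construction slices small squares independently of one another. A Voronoi diagram does not offer this freedom, because a row of points that stops leaves a large tile at its end. We therefore need a different construction, in which rows merge into one another.

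It remains to pass from the posterior to the Bayes estimate. A lower bound for posterior draws need not hold for their average, and smoothing by averaging is one of the motivations for Voronoi priors, in GR and in Coram (2006). We show that two posterior draws are much closer to each other than to $f_0$. This gives the exact rate of the Bayes estimate at a randomly chosen level. The cause is a penalty of order $\log n$ per parameter, which makes the bias dominate. Rousseau and Szabó (2020) identified this effect for sieve priors, and Reiss and Schmidt-Hieber (2020) found a failure of coverage for step function priors in a boundary model. Here we must also show that the randomness of the tessellation does not supply the missing spread.

Section 2 defines the prior and the estimate. Section 3 states the results and Section 4 discusses them. The proofs are in Section 5, except for the construction of the rows, which is in the appendix.

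## 2 Definition of the Bayesian estimate

### 2.1 The prior

We use the prior of GR and denote it by $\pi$. Let $\mu$ be Lebesgue measure. Let $\xi=(\xi_1,\dots,\xi_K)$ be a Poisson process on $E$ with intensity $l$, conditioned on $K\ge3$. Its tiles are
$$V_i=\{x\in E:|x-\xi_i|\le|x-\xi_j|\text{ for all }j\}.$$
Write $d_{ij}=|\xi_i-\xi_j|$, and $i\sim j$ if $V_i$ and $V_j$ share an edge. Almost surely, any two tiles that meet share an edge. The neighbour graph is planar, so it has at most $3K$ edges.

Given $\xi$, set $\theta_1=0$ and let $(\theta_2,\dots,\theta_K)$ have density proportional to $e^{-\gamma\mathcal E(\theta)}$, where
$$\mathcal E(\theta)=\sum_{i<j,\ i\sim j}\frac{(\theta_i-\theta_j)^2}{d_{ij}}.$$
The random density is
$$f(x)=\frac{e^{\theta_i}}{\sum_j e^{\theta_j}\mu(V_j)},\qquad x\in V_i. \tag{1}$$

### 2.2 Loss function and Bayes estimate

The loss is $L(G,G')=\mu(G\triangle G')$. GR show that the Bayes estimate is
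$$\hat G_\lambda=\{y:\pi(f(y)\ge\lambda\mid X^{(n)})\ge1/2\}.$$
Equivalently, $\hat G_\lambda=\{m_n\ge\lambda\}$, where $m_n(y)$ is the largest posterior median of $f(y)$. We also consider the plug-in estimate $\tilde G_\lambda=\{\hat f_n\ge\lambda\}$, where $\hat f_n$ is the posterior mean. For nonnegative integrable $g,g'$, Fubini's theorem gives
$$\int_0^\infty L(\{g\ge\lambda\},\{g'\ge\lambda\})\,d\lambda=\|g-g'\|_1. \tag{2}$$

## 3 Main results

Let $\mathcal D(f,g)=\|\sqrt f-\sqrt g\|_2$ be the Hellinger distance. Recall that
$$\varepsilon_n=(\log n/n)^{2/7},\qquad\text{so that}\qquad n\varepsilon_n^2=\varepsilon_n^{-3/2}\log n .$$
Let $R$ be the open set of interior points of $E$ at which
$$\kappa=(\partial_2f_0)^2\partial_{11}f_0-2\,\partial_1f_0\,\partial_2f_0\,\partial_{12}f_0+(\partial_1f_0)^2\partial_{22}f_0$$
is nonzero. These are the points where $\nabla f_0\ne0$ and the level curve has nonzero curvature. On $R$, let $\nu=\nabla f_0/|\nabla f_0|$, and let $\varphi_t$ be the local flow of $\nu$. We use three conditions.

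**C1** The constant $\gamma>0$ and the intensity $l$ do not depend on $n$, and $l$ is bounded away from $0$ and $\infty$.

**C2** The density $f_0$ is positive on $E$ and extends to a $C^2$ function on a neighbourhood of $E$.

**C3** $\mu(E\setminus R)=0$.

Let $\mathbf P_n$ be the joint law of a sample from $f_0$, a draw $(\xi,\theta)$ from the resulting posterior, and an independent point $Y$ uniform on $E$. Its expectation is $\mathbf E_n$. The symbols $O_P$ and $o_P$ refer to this law. We write $U_n\asymp_P a_n$ if both $U_n/a_n$ and $a_n/U_n$ are $O_P(1)$.

The upper bound needs no assumption on curvature or on critical points.

**Proposition 1** *Under **C1** and **C2**, there is a constant $C$ such that, for large $n$,*
$$\mathbf P_n\big(\mathcal D(f,f_0)>C\varepsilon_n\ \text{ or }\ K>C\varepsilon_n^{-3/2}\big)\le Ce^{-n\varepsilon_n^2}$$
*and*
$$\mathbf E_n\int_0^\infty L(\hat G_\lambda,G_\lambda)\,d\lambda\le C\varepsilon_n .$$

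We next describe the tessellation. For $y\in R$ not on the boundary of a tile, let $V(y)$ be its tile and $T(y)$ the generating point of that tile. Let $D(y)$ be the diameter of $V(y)$, and let $W(y)$ be the length of its projection on the direction $\nu(y)$.

**Proposition 2** *Assume **C1**–**C3**.*

*(i) There are $c,C>0$ such that, with probability tending to one,*
$$c\varepsilon_n\le\|f-f_0\|_1\le C\varepsilon_n,\qquad c\varepsilon_n^{-3/2}\le K\le C\varepsilon_n^{-3/2}.$$

*(ii) The tile containing $Y$ satisfies*
$$D(Y)\asymp_P\sqrt{\varepsilon_n},\quad W(Y)\asymp_P\varepsilon_n,\quad \operatorname{dist}(Y,\xi)\asymp_P\sqrt{\varepsilon_n},\quad |f(Y)-f_0(Y)|\asymp_P\varepsilon_n .$$

*(iii) With probability tending to one, $T(Y)$ has neighbours $T^+$ and $T^-$ such that the vectors $T^\pm-T(Y)$ have length $O_P(\varepsilon_n)$ and make an angle $O_P(\sqrt{\varepsilon_n})$ with $\pm\nu(Y)$.*

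*(iv) For every positive sequence $\delta_n\to0$,*
$$\sup_{|t|\le\delta_n}\big|\operatorname{dist}(\varphi_t(Y),\xi)-\operatorname{dist}(Y,\xi)\big|=o_P(\sqrt{\varepsilon_n}),$$
$$\sup_{|t|\le\delta_n}\operatorname{dist}\big(\varphi_t(T(Y)),\xi\big)=o_P(\sqrt{\varepsilon_n}).$$
*Both arcs are defined with probability tending to one.*

By (ii), the first formula in (iv) gives an empty corridor of width of order $\sqrt{\varepsilon_n}$ around the gradient line through $Y$. The second says that the gradient line through $T(Y)$ runs along a row of generating points.

**Proposition 3** *Assume **C1**–**C3**, and let $f'$ be a second posterior draw, independent of $f$ given the data. Then*
$$\mathbf E_n\|f-f'\|_1=o(\varepsilon_n).$$
*Consequently $\mathbf E_n\|f-\hat f_n\|_1$ and $\mathbf E_n\|f-m_n\|_1$ are $o(\varepsilon_n)$, and*
$$\|\hat f_n-f_0\|_1\asymp_P\varepsilon_n,\qquad\|m_n-f_0\|_1\asymp_P\varepsilon_n .$$

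Finally, we consider the level sets at the random level $\Lambda=f_0(Y)$, which is independent of the data.

**Proposition 4** *Under **C1**–**C3**,*
$$L(\hat G_\Lambda,G_\Lambda)\asymp_P\varepsilon_n,$$
*whereas*
$$L(\hat G_\Lambda,\tilde G_\Lambda)=o_P(\varepsilon_n),\qquad \int L(\hat G_\Lambda,\{f\ge\Lambda\})\,\pi(df\mid X^{(n)})=o_P(\varepsilon_n).$$

## 4 Remarks

### 4.1 Generality of the conditions

Condition **C3** holds if $f_0$ is real analytic near $E$ and $\kappa$ does not vanish identically on $E$. This covers every finite mixture of nondegenerate Gaussian densities, restricted to $E$ and normalised. Indeed, such a mixture has a closed regular level curve in the plane, which must be curved somewhere.

Part (i) of Proposition 2 uses only $R\ne\emptyset$ in place of **C3**. Some such assumption is needed. If $f_0$ depends only on the first coordinate, equally spaced points on one horizontal line give an error $O(K^{-1})$, and the proof of Proposition 1 gives the rate $(\log n/n)^{1/3}$.

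### 4.2 Interpretation and limits of the results

A level curve leaves its tangent by about $\varepsilon$ over a length $\sqrt\varepsilon$. A convex tile on which $f_0$ varies by $\varepsilon$ therefore has area at most of order $\varepsilon^{3/2}$. Balancing $n\varepsilon^2$ against a cost of $\log n$ for each of $\varepsilon^{-3/2}$ tiles gives $\varepsilon_n$. If that many points were scattered uniformly, a corridor as in Proposition 2(iv) would contain about $\delta_n/\varepsilon_n$ of them. Under the posterior it contains none.

The rate $\varepsilon_n$ is still slower than $n^{-1/3}$, which a boundary-corrected kernel estimate attains in $L^1$ under **C2**. By (2), the corresponding plug-in estimate attains it at the level $\Lambda$ when **C3** holds.

GR suggest that $\tilde G_\lambda$ behaves less well than $\hat G_\lambda$. By Proposition 4, the two agree to first order at the level $\Lambda$. The same is true of the Bayes estimates for their asymmetric losses, which are level sets of a posterior quantile $q_p$ with $0<p<1$. This follows from Proposition 3 and the inequality
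$$\min(p,1-p)\,|q_p(y)-m_n(y)|\le\int|f(y)-m_n(y)|\,\pi(df\mid X^{(n)}).$$
Together with Proposition 2(ii), this also shows that an equal-tailed credible interval for $f(Y)$, of any fixed level, contains $f_0(Y)$ with probability tending to zero.

We do not obtain the exact rate at a level fixed in advance, nor the exact order of the $o(\varepsilon_n)$ terms. The separation in Proposition 3 comes from a factor $\log n$, so it may be hard to see at moderate sample sizes.

## 5 Proofs

We write $\varepsilon=\varepsilon_n$ and take $n$ large. The positive constants $c,C$ do not depend on $n$ and may change from line to line. We denote by $P_f$ the law with density $f$, by $P_0$ the law with density $f_0$, and by $P_n$ the empirical measure.

### 5.1 Proof of Proposition 1

The main ingredient is the following lemma, proved in the appendix.

**Lemma 1** *Let $g$ have a Lipschitz gradient on $E$. There is a constant $C$ with the following property. For each $h\in(0,1]$ there is a set $Z\subset E$ with $4\le\#Z\le Ch^{-3}$ such that*
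$$x\in E,\quad z\in Z,\quad |x-z|\le\operatorname{dist}(x,Z)+2h^4\quad\Longrightarrow\quad|g(x)-g(z)|\le Ch^2 .$$

**1. An inequality for the field.** The tiles met by the segment $[\xi_i,\xi_j]$ provide a path from $i$ to $j$ with at most $K$ steps, in which consecutive tiles share a point of the segment. That point is within $d_{ij}/2$ of $\xi_i$ or $\xi_j$, hence within $d_{ij}/2$ of the generating points of both tiles. Each step thus has length at most $d_{ij}$. By the Cauchy–Schwarz inequality,
$$(\theta_i-\theta_j)^2\le K\,d_{ij}\,\mathcal E(\theta)\qquad\text{for all }i,j. \tag{3}$$
In particular, $\operatorname{Var}(\theta_i\mid\xi)=\sup_{\theta\neq0}\theta_i^2/(2\gamma\mathcal E(\theta))\le CK$, the supremum being taken under the constraint $\theta_1=0$.

**2. Prior mass.** Apply Lemma 1 to $g=\log f_0$ with $h=\sqrt\varepsilon$, and write $Z=\{z_1,\dots,z_k\}$. The event
$$K=k,\qquad|\xi_i-z_i|\le h^4\quad\text{for all }i$$
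has prior probability at least $e^{-Ck\log k}(ch^8)^k\ge e^{-Cn\varepsilon^2}$.

Fix such a $\xi$ and set $\theta_i^*=g(\xi_i)-g(\xi_1)$. Since $g$ is Lipschitz, $\mathcal E(\theta^*)\le C\sum_{i\sim j}d_{ij}\le Ck$. Shifting the Gaussian density and using the symmetry of a centred cube,
$$\pi\big(\max_i|\theta_i-\theta_i^*|\le\varepsilon\mid\xi\big)\ge e^{-\gamma\mathcal E(\theta^*)}\,\pi\big(\max_i|\theta_i|\le\varepsilon\mid\xi\big).$$
By Šidák's (1967) inequality for centred Gaussian vectors, the last probability is at least $\prod_i\pi(|\theta_i|\le\varepsilon\mid\xi)\ge(c\varepsilon/\sqrt k)^k$.

On these events Lemma 1 gives $|\theta_i+g(\xi_1)-g(x)|\le C\varepsilon$ for $x\in V_i$. After normalisation we obtain
$$\pi(\mathcal B)\ge e^{-Cn\varepsilon^2},\qquad\mathcal B=\{\|\log(f/f_0)\|_\infty\le C\varepsilon\}.$$

**3. Change of measure.** This step is the standard argument of Barron, Schervish and Wasserman (1999) and Ghosal, Ghosh and van der Vaart (2000). For $f\in\mathcal B$ we have $P_0\log(f/f_0)\ge-C\varepsilon^2$. Let $u=\int\log(f/f_0)\,\pi(df\mid\mathcal B)$. By Jensen's inequality,
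$$I_n:=\int\prod_{i=1}^n\frac f{f_0}(X_i)\,d\pi\ge\pi(\mathcal B)\,e^{nP_nu}.$$
Since $\|u\|_\infty\le C\varepsilon$, Hoeffding's inequality gives a constant $C_1$ such that $I_n\ge e^{-C_1n\varepsilon^2}$ with probability at least $1-e^{-n\varepsilon^2}$. By Bayes' formula, every $[0,1]$-valued measurable function $\chi$ of the data and the parameter therefore satisfies
$$\mathbf E_n\chi\le e^{-n\varepsilon^2}+e^{C_1n\varepsilon^2}\int P_f^n\chi\;d\pi. \tag{4}$$

**4. The sieve.** Let $\mathcal F_n=\{K\le C_0\varepsilon^{-3/2},\ \gamma\mathcal E(\theta)\le n\}$. For large $k$ we have $\pi(K>k)\le e^{-(k\log k)/2}$. Given $\xi$, the variable $2\gamma\mathcal E(\theta)$ is $\chi^2_{K-1}$, so $\pi(\gamma\mathcal E>n\mid\xi)\le2^{K/2}e^{-n/2}$. For $C_0$ large, it follows that $\pi(\mathcal F_n^c)\le e^{-(C_1+1)n\varepsilon^2}$. By (4), $\mathbf P_n(\mathcal F_n^c)\le2e^{-n\varepsilon^2}$.

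Consider a parameter in $\mathcal F_n$. If $x\in V_j$ and $|x-\xi_i|\le n^{-2}$, then $d_{ij}\le2n^{-2}$, and (3) gives $|\theta_i-\theta_j|\le C$. Thus $f\ge cf(\xi_i)$ on a set of area at least $cn^{-4}$, and so $\|f\|_\infty\le Cn^4$.

Triangulating the tiles, we write $f$ as a sum of at most $10K$ multiples of indicators of triangles. Rounding all heights and vertex coordinates to a grid of mesh $n^{-7}$ changes $f$ by at most $Cn^{-2}$ in $L^1$. Since $\mathcal D^2$ is bounded by the $L^1$ distance, $\mathcal F_n$ is covered by $e^{Cn\varepsilon^2}$ Hellinger balls of radius $C/n$.

**5. Conclusion.** We use the following consequence of Theorem 7.1 of Ghosal, Ghosh and van der Vaart (2000). If a set of densities is covered by $N$ Hellinger balls of radius $r/8$, there is a test $\phi$ with
$$P_0^n\phi\le\frac{Ne^{-cnr^2}}{1-e^{-cnr^2}},\qquad P_f^n(1-\phi)\le e^{-cnr^2}$$
for every $f$ in the set with $\mathcal D(f,f_0)>r$. Here $c$ is universal.

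Take $r$ a large multiple of $\varepsilon$, and apply (4) to $\chi=(1-\phi)\mathbf 1_{\mathcal F_n}\mathbf 1\{\mathcal D(f,f_0)>r\}$. This proves the first assertion. Since $\mathcal D^2\le2$ and $\|f-f_0\|_1\le2\mathcal D(f,f_0)$, we also have
$$\mathbf E_n\mathcal D^2(f,f_0)\le C\varepsilon^2,\qquad\mathbf E_n\|f-f_0\|_1\le C\varepsilon. \tag{5}$$
A median satisfies $|m_n(y)-f_0(y)|\le2\int|f(y)-f_0(y)|\,\pi(df\mid X^{(n)})$. The second assertion follows from (2) and (5). ∎

### 5.2 Proof of Proposition 2

We shall use an elementary fact.

**(F)** If a planar convex body projects onto an interval of length $\ell$, the projection of its uniform law has a density that is concave on that interval, hence at most $2/\ell$. Its mean absolute deviation from any constant is therefore at least $\ell/8$.

Put $\omega=D^2+W$.

**Lemma 2** *For every compact $H\subset R$ there is $C_H$ such that every $f$ of the form (1) satisfies*
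$$\int_H\omega\,d\mu\le C_H\|f-f_0\|_1 .$$

*Proof.* At a point of $R$ we have $|\partial_ef_0|+|\partial_e^2f_0|>0$ for every unit vector $e$. By compactness of the circle, this point is the centre of a closed disc $B\subset R$ with the following properties, for some $c>0$. First, $|\nabla f_0|\ge c$ on $B$. Second, for each $e$, either $|\partial_ef_0|\ge c$ on all of $B$ or $|\partial_e^2f_0|\ge c$ on all of $B$. Let $B'$ be the concentric disc of half the radius. Finitely many such discs $B'$ cover $H$, so it suffices to treat one of them.

On a segment $S\subset B$ of length $\ell$, either all first differences of $f_0$ with step $\ell/2$ have absolute value at least $c\ell/2$, or all second differences with step $\ell/3$ have absolute value at least $c\ell^2/9$. Integrating these differences gives
$$\int_S|f_0-a|\ge c\ell^3\qquad\text{for every constant }a. \tag{6}$$

Let $V$ be a tile such that $U=V\cap B$ has positive area. Let $a$ be the value of $f$ on $V$, and let $\beta$ be the mean of $|f_0-a|$ over $U$. Slice $U$ parallel to a diameter. The chord length is a concave function with maximum $\operatorname{diam}U$, so it is at least half this maximum on at least half of its interval of definition. By (6),
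$$(\operatorname{diam}U)^2\le C\beta .$$

For $y\in U$, the first-order Taylor polynomial of $f_0$ at $y$ is therefore within $C\beta$ of $f_0$ on $U$. Its mean absolute deviation from $a$ is at most $C\beta$. By (F) and $|\nabla f_0(y)|\ge c$, the projection of $U$ on $\nu(y)$ has length at most $C\beta$.

Now let $y\in V\cap B'$. If $V\subset B$, we have proved that $\omega(y)\le C\beta$. Otherwise $U$ contains a segment from $y$ to $\partial B$, so $\beta\ge c$, and the same bound holds because $\omega\le4$. Hence $\int_{V\cap B'}\omega\le C\int_U|f-f_0|$. Summing over the tiles finishes the proof. ∎

**Part (i).** We have
$$\mu(V(y))\le D(y)W(y)\le\omega(y)^{3/2},\qquad\int_E\frac{dy}{\mu(V(y))}=K. \tag{7}$$
Fix a closed disc $H\subset R$. Jensen's inequality and Lemma 2 give
$$K\ge\int_H\omega^{-3/2}d\mu\ge c\|f-f_0\|_1^{-3/2}.$$
Each of the two upper bounds of Proposition 1 thus gives the lower bound for the other quantity.

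**Part (ii).** By **C3**, we can choose $H$ with $\mu(H)$ arbitrarily close to one. Lemma 2 and (5) then give $\omega(Y)=O_P(\varepsilon)$. By (7) and Proposition 1, $1/(D(Y)W(Y))=O_P(\varepsilon^{-3/2})$. These two bounds give the orders of $D(Y)$ and $W(Y)$.

Given $f$ and the tile $V(Y)$, the point $Y$ is uniform on that tile. By (F), applied along a diameter, $|Y-T(Y)|\le\sigma D(Y)$ has probability at most $4\sigma$. Since $|Y-T(Y)|\le D(Y)$, this gives the order of $\operatorname{dist}(Y,\xi)$.

Given a compact $H\subset R$ and $M>0$, call a tile *good* if it equals $V(y)$ for some $y\in H$ with $\omega(y)\le M\varepsilon$. Such a tile lies in a rectangle with sides $\sqrt{M\varepsilon}$ and $M\varepsilon$, the short side being parallel to $\nu(y)$. For suitable $H$ and $M$, the event
$$\Omega_n=\{K\le C_0\varepsilon^{-3/2},\ V(Y)\text{ is good}\} \tag{8}$$
has a lower limiting probability as close to one as we wish.

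On a good tile, the derivative of $f_0$ in the direction $\nu(y)$ is at least $c$. Slicing in this direction shows that the part of the tile where $|f-f_0|\le\delta\varepsilon$ has area at most $C\delta\varepsilon^{3/2}$. Therefore
$$\mathbf P_n\big(\Omega_n,\ |f(Y)-f_0(Y)|\le\delta\varepsilon\big)\le C\delta,$$
where $C$ depends on $H$ and $M$. Together with (5), this gives the order of $|f(Y)-f_0(Y)|$.

**Part (iii).** With probability tending to one, $V(Y)$ does not meet $\partial E$. Take $\nu(Y)$ as the vertical direction. The upper boundary of the tile is the graph of a concave function with oscillation at most $W(Y)$, over an interval of length $\ell\ge D(Y)-W(Y)$.

By concavity, an edge above the midpoint of the interval has slope at most $2W(Y)/\ell=O_P(\sqrt\varepsilon)$ in absolute value. The line containing this edge is within $2W(Y)$ of $T(Y)$. The neighbour across the edge is the mirror image of $T(Y)$ in this line, and we take it as $T^+$. The lower boundary gives $T^-$.

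**Part (iv).** Let $\rho(x)=\operatorname{dist}(x,\xi)^2$. Off the boundaries of the tiles, $\nabla\rho(x)=2(x-T(x))$. Both $x$ and $T(x)$ belong to $V(x)$, so
$$|\nu\cdot\nabla\rho|\le2W\le2\omega\qquad\text{almost everywhere on }R. \tag{9}$$

Let $H\subset R$ be compact, and let $H'\subset R$ be a compact neighbourhood of $H$. The field $\nu$ is $C^1$ on $R$. For $|t|\le\delta_n$ and $n$ large, $\varphi_t$ therefore maps $H$ injectively into $H'$, with Jacobian at least $1/2$. By Fubini's theorem, almost every trajectory spends zero time on the boundaries of the tiles. Integrating (9) along trajectories gives
$$\int_H\sup_{|t|\le\delta_n}|\rho(\varphi_t(y))-\rho(y)|\,dy\le8\delta_n\int_{H'}\omega\,d\mu .$$
By Lemma 2 and (5), the right side has expectation $O(\delta_n\varepsilon)$.

For fixed $\sigma\in(0,1]$, put $Y_\sigma=T(Y)+\sigma(Y-T(Y))$. This contraction maps each tile into itself. Hence, given the data and the parameter, $Y_\sigma$ has density at most $\sigma^{-2}$. Also $Y_\sigma-Y\to0$ in probability. By Markov's inequality and $|\sqrt a-\sqrt b|\le\sqrt{|a-b|}$,
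$$\sup_{|t|\le\delta_n}\big|\operatorname{dist}(\varphi_t(Y_\sigma),\xi)-\operatorname{dist}(Y_\sigma,\xi)\big|=o_P(\sqrt\varepsilon).$$
The case $\sigma=1$ is the first assertion.

For the second, note that $\operatorname{dist}(Y_\sigma,\xi)\le\sigma D(Y)$. By Gronwall's inequality, with probability tending to one,
$$|\varphi_t(T(Y))-\varphi_t(Y_\sigma)|\le2\sigma D(Y)\qquad\text{for all }|t|\le\delta_n .$$
The second supremum in (iv) is thus at most $3\sigma D(Y)+o_P(\sqrt\varepsilon)$. Since $D(Y)=O_P(\sqrt\varepsilon)$ and $\sigma$ is arbitrary, the assertion follows. ∎

### 5.3 Proof of Proposition 3

The shape of the tiles implies that the error $f-f_0$ is nearly constant on the pieces of a deterministic partition with $o(n\varepsilon^2)$ pieces.

**Lemma 3** *Assume **C1**–**C3**. For each $\eta>0$ there are deterministic partitions $\mathcal Q_n$ of $E$, with $O(\varepsilon^{-3/2})$ pieces, such that for large $n$*
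$$\mathbf P_n\big(f-f_0\text{ oscillates by more than }\eta\varepsilon\text{ on the piece containing }Y\big)\le\eta .$$

*Proof.* We use the partitions of Davydov (2012). Fix $\sigma\in(0,1)$ and divide $E$ into $\lceil1/(\sigma\sqrt\varepsilon)\rceil^2$ equal squares. Cut each square into strips of width $\sigma\varepsilon$, orthogonal to the gradient of $f_0$ at its centre. Any direction may be used if that gradient vanishes. There are $O(\sigma^{-2}\varepsilon^{-3/2})$ strips. By Taylor's formula, $f_0$ oscillates by at most $C\sigma\varepsilon$ on each.

Choose $H$ and $M$ so that the event (8) has probability at least $1-\eta/2$ for large $n$. Let $V=V(y)$ be a good tile. The normal of any strip meeting $V$ is within $C\sqrt\varepsilon$ of $\nu(y)$. Divide the coordinate along $\nu(y)$ by $\varepsilon$, and the orthogonal coordinate by $\sqrt\varepsilon$. Then $V$ becomes a convex set of perimeter at most $C$, and each strip meeting it has diameter at most $C\sigma$.

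In these coordinates, a point of $V$ whose strip is not contained in the interior of $V$ lies within $C\sigma$ of $\partial V$. In the original coordinates, such points therefore occupy an area at most $C\sigma\varepsilon^{3/2}$. Summing over at most $C_0\varepsilon^{-3/2}$ tiles, we see that $f$ is constant on the strip containing $Y$, except with probability $\eta/2+C\sigma$. It remains to take $\sigma$ small. ∎

Fix $M\ge1$ and let $\psi(t)=\max(-M,\min(t,M))$. Put
$$F_f=\psi\Big(\frac{f-f_0}\varepsilon\Big),\qquad\Delta_n=\mathbf E_n(P_n-P_0)F_f .$$

**1. We show that $\limsup\Delta_n/\varepsilon\le0$.** Take $\mathcal Q_n$ from Lemma 3. Write $F_f=A_f+B_f$, where $A_f$ equals, on each piece, the Lebesgue average of $F_f$ over that piece. Then $|A_f|\le M$, $|B_f|\le2M$, and
$$\mathbf E_n\|B_f\|_2^2\le\eta^2+4M^2\eta .$$
Since the partition is deterministic,
$$\mathbf E_n(P_n-P_0)A_f\le M\sum_{Q\in\mathcal Q_n}\mathbf E_n|P_n(Q)-P_0(Q)|\le M\sqrt{\frac{\#\mathcal Q_n}n}=O\Big(\frac\varepsilon{\sqrt{\log n}}\Big).$$

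For fixed $f$, Bernstein's inequality shows that
$$(P_n-P_f)B_f\le C\varepsilon(P_fB_f^2)^{1/2}+CM\varepsilon^2$$
outside an event of $P_f^n$-probability $e^{-(C_1+1)n\varepsilon^2}$. By (4), the same inequality holds outside an event of $\mathbf P_n$-probability $2e^{-n\varepsilon^2}$. Write $\mathcal D=\mathcal D(f,f_0)$. Expanding $\sqrt f=\sqrt{f_0}+(\sqrt f-\sqrt{f_0})$ gives
$$(P_fB_f^2)^{1/2}\le C\|B_f\|_2+2M\mathcal D,\qquad(P_f-P_0)B_f\le C\|B_f\|_2\,\mathcal D+2M\mathcal D^2 .$$
By (5) and the Cauchy–Schwarz inequality,
$$\limsup\Delta_n/\varepsilon\le C(\eta^2+4M^2\eta)^{1/2},$$
where $C$ does not depend on $\eta$. Let $\eta\to0$.

**2. We relate $\Delta_n$ to the posterior spread.** The calculation is of the leave-one-out type used by Watanabe (2010), and is an analogue of the covariance formulas discussed by Efron (2004).

Let $\langle\cdot\rangle$ denote the average over independent draws $f,f'$ from the posterior given $X^{(n-1)}$. Put $\bar f=\langle f\rangle$ and $a_f=f/\bar f$. The posterior given $X^{(n)}$ has density $a_f(X_n)$ with respect to the one given $X^{(n-1)}$, and it is symmetric in the observations. Since $\langle a_f(x)\rangle=1$,
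$$\begin{aligned}\Delta_n&=\mathbf E_{n-1}\int\big\langle a_f(x)\,(F_f(x)-P_0F_f)\big\rangle f_0(x)\,dx\\&=\mathbf E_{n-1}\int\frac{f_0}{2\bar f}\big\langle(f-f')(F_f-F_{f'})\big\rangle d\mu-\mathbf E_{n-1}\big\langle(P_0a_f-1)\,P_0F_f\big\rangle.\end{aligned}\tag{10}$$

We first bound the last term. Because $f,\bar f,f_0$ are densities,
$$P_0a_f-1=\int\frac{(f-\bar f)(f_0-\bar f)}{\bar f}\,d\mu .$$
Let $J=\langle(\sqrt f-\sqrt{f_0})^2\rangle$, a function on $E$. By convexity, $(\sqrt{\bar f}-\sqrt{f_0})^2\le J$. By the Cauchy–Schwarz inequality,
$$\langle|f-\bar f|\rangle\le\min\big(2\bar f,\ 4\sqrt{\bar fJ}\big).$$
Where $\bar f\ge f_0/4$, we have $|f_0-\bar f|\le3\sqrt{\bar fJ}$. Where $\bar f<f_0/4$, we have $|f_0-\bar f|\le f_0\le4J$. In both cases
$$\frac{\langle|f-\bar f|\rangle\,|f_0-\bar f|}{\bar f}\le12J .$$
By (5), $\mathbf E_{n-1}\int J\,d\mu\le C\varepsilon^2$. The last term of (10) is therefore $O(M\varepsilon^2)$.

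The function $\psi$ is nondecreasing and 1-Lipschitz, so
$$(f-f')(F_f-F_{f'})\ge\varepsilon(F_f-F_{f'})^2 .$$
On $\{\bar f\le4f_0\}$, the weight $f_0/(2\bar f)$ is at least $1/8$. On the complement $J\ge f_0\ge c$, so the complement has expected area $O(\varepsilon^2)$. By (10) and step 1,
$$\limsup\mathbf E_{n-1}\|F_f-F_{f'}\|_2^2\le\limsup\Big(\frac{8\Delta_n}\varepsilon+CM\varepsilon+CM^2\varepsilon^2\Big)\le0. \tag{11}$$

**3. We remove the truncation.** With $b=\max\sqrt{f_0}$ and $t=|\sqrt f-\sqrt{f_0}|$,
$$(|f-f_0|-M\varepsilon)_+\le t^2+(2bt-M\varepsilon)_+\le t^2+\frac{b^2t^2}{M\varepsilon}.$$
Thus (5) gives
$$\mathbf E_{n-1}\|f-f'\|_1\le\varepsilon\,\mathbf E_{n-1}\|F_f-F_{f'}\|_1+C\varepsilon^2+\frac{C\varepsilon}M,$$
where $C$ does not depend on $M$. We use (11) and then let $M\to\infty$. Since $\varepsilon_n/\varepsilon_{n-1}\to1$, this proves the first assertion.

A median minimises the mean absolute deviation. With Jensen's inequality, this gives
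$$\mathbf E_n\|f-m_n\|_1\le\mathbf E_n\|f-\hat f_n\|_1\le\mathbf E_n\|f-f'\|_1 .$$
The remaining assertions follow from Proposition 2(i). ∎

### 5.4 Proof of Proposition 4

Since $\nabla f_0\ne0$ almost everywhere, the law $Q$ of $\Lambda$ has a density $q$. If $u_n(\lambda)\ge0$ depends only on $\lambda$ and the data, then for all $b,t>0$,
$$\mathbf P_n(u_n(\Lambda)>t\varepsilon)\le\int(q-b)_+\,d\lambda+\frac b{t\varepsilon}\,\mathbf E_n\int u_n\,d\lambda .$$
An integrated bound $O(\varepsilon)$ or $o(\varepsilon)$ therefore gives $u_n(\Lambda)=O_P(\varepsilon)$ or $o_P(\varepsilon)$, respectively. By (2) and Propositions 1 and 3, this proves the three upper bounds.

For the lower bound, put $\ell(\lambda)=L(\hat G_\lambda,G_\lambda)$. Fix $\delta\in(0,1)$ and let
$$N=\{y:|m_n(y)-f_0(y)|<\delta\varepsilon\},\qquad S=\{\lambda:\ell(\lambda)\le\delta^2\varepsilon\}.$$
Cover the range of $f_0$ by at most $C/(\delta\varepsilon)$ disjoint intervals of length $\delta\varepsilon$.

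Let $\lambda<\lambda'$ belong to one such interval $I$. Suppose that $\lambda\le f_0(y)<\lambda'$ and that $y$ is correctly classified at both levels. Then $\lambda\le m_n(y)<\lambda'$, so $y\in N$. Hence
$$Q([\lambda,\lambda'))\le\ell(\lambda)+\ell(\lambda')+\mu(N\cap f_0^{-1}(I)).$$
Let $\lambda$ and $\lambda'$ approach the infimum and supremum of $S\cap I$ within that set. Since $Q$ has no atoms,
$$Q(S\cap I)\le2\delta^2\varepsilon+\mu(N\cap f_0^{-1}(I)).$$
Summing over $I$ and taking expectations,
$$\mathbf P_n(\ell(\Lambda)\le\delta^2\varepsilon)\le C\delta+\mathbf P_n\big(|m_n(Y)-f_0(Y)|<\delta\varepsilon\big).$$
By Propositions 2(ii) and 3, $|m_n(Y)-f_0(Y)|\asymp_P\varepsilon$. The upper limit in $n$ of the right side thus tends to zero with $\delta$. ∎

## 6 Appendix: Proof of Lemma 1

We place points along approximate gradient lines, and bend each line slightly so that it ends at a point from which other lines start. The rows become denser near $\partial E$, in a manner reminiscent of the branching patterns of Kohn and Müller (1994).

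Dividing $g$ by a constant, we assume that $|\nabla g|\le1$ and that $\nabla g$ is 1-Lipschitz. In this section $\nu=\nabla g/|\nabla g|$, and all constants are absolute.

**1. Local scales.** On $E$ define
$$a=|\nabla g|+h,\qquad v=\frac{h^2}a,\qquad s=\max\big(v,\min(a,\operatorname{dist}(\cdot,\partial E))\big),\qquad w=\sqrt{vs}.$$
Rows will have length of order $s$, with spacing $v$ within a row and $w$ between rows. The functions $a,v,s$ are 1-Lipschitz, and
$$h^2/2\le v\le w\le s\le a\le2,\qquad w\le h .$$
Let $B_x$ be the closed disc with centre $x$ and radius $s(x)/2$. On $B_x\cap E$, each of $a,v,s,w$ is within a factor 2 of its value at $x$. We use this repeatedly.

Put $A=10^4$, and call $x$ *regular* if $s(x)\ge Av(x)$. At a regular point,
$$B_x\subset E,\qquad w(x)\le s(x)/100,\qquad h\le a(x)/100 .$$
Hence $|\nabla g|\ge a(x)/4$ on $B_x$, and $\nu$ is $8/s(x)$-Lipschitz there. Up to time $s(x)/50$, the trajectory of $\pm\nu$ from $x$ stays in $B_x$ and advances in the direction $\pm\nu(x)$ at speed at least $1/2$.

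**2. Nodes.** Partition $E$ into the maximal dyadic squares $Q$ such that $\operatorname{diam}Q\le10^{-3}\min_Qs$. This partition is finite. By maximality and the Lipschitz property of $s$,
$$s(x)/2002\le\operatorname{diam}Q\le s(x)/1000,\qquad x\in Q .$$
On each side of each $Q$, place equally spaced *nodes*, including the corners, with spacing at most $\min_Qw$. This requires at most $Cs/w$ nodes for the square $Q$, the scales being evaluated at any of its points.

**3. Rows.** Let $p$ be a regular node, and evaluate $s,v,w$ at $p$. For each sign, let $\zeta$ be the trajectory of $\pm\nu$ from $p$. Squares meeting $B_p$ have diameter at most $s/500$. Between the times $s/100$ and $s/50$, the trajectory advances by at least $s/200$. It therefore meets the boundary of a square at some time $t_p$ in this interval.

Choose a node $p'$ within $2w$ of $\zeta(t_p)$, and put
$$\Gamma(t)=\zeta(t)+\frac t{t_p}\big(p'-\zeta(t_p)\big),\qquad0\le t\le t_p .$$
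This curve joins $p$ to $p'$ inside $B_p$, and
$$|\Gamma-\zeta|\le2w,\qquad\Gamma'(t)=\pm\nu(\Gamma(t))+O(w/s).$$
Since $t_p\ge v$, we can divide $[0,t_p]$ into equal steps of length between $v/2$ and $v$. The corresponding points of $\Gamma$ form a *row*. Let $Z$ consist of all nodes and all points of all rows. It contains the four corners of $E$.

A regular node starts one row in each direction, and a point of $Z$ that is not a node is an interior point of a row. During one step, $\nu$ varies by $O(v/s)=O(w/s)$. Consequently, for every regular $z\in Z$ there are $z^+,z^-\in Z$ with
$$z^\pm-z=\tau_\pm\big(\pm\nu(z)+O(w/s)\big),\qquad cv\le\tau_\pm\le Cv, \tag{12}$$
where the scales are now evaluated at $z$.

**4. Number of points.** A row has at most $Cs/v$ points. The nodes placed for a square $Q$, with their rows, thus contribute at most
$$C\frac{s^2}{vw}\le C\int_Q\frac{d\mu}{vw}$$
points. Moreover,
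$$\frac1{vw}=h^{-3}a^{3/2}s^{-1/2}\le Ch^{-3}\big(1+\operatorname{dist}(\cdot,\partial E)^{-1/2}\big).$$
The last factor is integrable on $E$, so $\#Z\le Ch^{-3}$.

**5. Covering.** We claim that
$$\operatorname{dist}(x,Z)\le Cw(x),\qquad x\in E. \tag{13}$$
Let $Q$ be a square of the partition containing $x$. If $s(x)<4Av(x)$, a corner of $Q$ is within $s(x)\le2\sqrt A\,w(x)$ of $x$.

Otherwise $x$ is regular, and so is every point of $Q$. Following $-\nu$ from $x$, we reach a point $y\in\partial Q$ at a time $t\le s(x)/500$. Choose a node $p\in\partial Q$ with $|p-y|\le w(x)$. The row from $p$ in the direction $+\nu$ has $t_p\ge s(x)/200\ge t$. Up to time $t$, the trajectories of $\nu$ from $p$ and from $y$ stay in $B_x$. Gronwall's inequality gives $|\zeta(t)-x|\le2w(x)$. Therefore $|\Gamma(t)-x|\le Cw(x)$, and some point of the row is within $Cv(x)$ of $\Gamma(t)$. This proves (13).

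**6. Approximation error.** Let $x$ and $z$ be as in the lemma, and evaluate the scales at $x$. Since $h^4\le4v^2\le4w$, (13) gives $|x-z|\le C_2w$ for a constant $C_2$. Put $A'=\max(4A,4C_2^2)$.

If $s\le A'v$, then $w\le Cv$. Taylor's formula at $x$ gives
$$|g(x)-g(z)|\le C(av+w^2)\le Ch^2 .$$

If $s>A'v$, then $z\in B_x$ and $z$ is regular, so (12) applies. Squaring $|x-z|\le|x-z^\pm|+2h^4$ gives
$$2(x-z)\cdot(z^\pm-z)\le|z^\pm-z|^2+Ch^4\le Cv^2 .$$
Dividing by $\tau_\pm$ and using both signs, we obtain
$$|(x-z)\cdot\nu(z)|\le Cv+Cw^2/s\le Cv .$$
Taylor's formula at $z$ then gives $|g(x)-g(z)|\le C(av+w^2)\le Ch^2$. ∎

## References

Barron, A., Schervish, M.J. and Wasserman, L. (1999) The consistency of posterior distributions in nonparametric problems. *Ann. Statist.*, **27**, 536–561.

Coram, M.A. (2006) Nonparametric Bayesian classification. arXiv:math/0603228.

Davydov, O. (2012) Approximation by piecewise constants on convex partitions. *J. Approx. Theory*, **164**, 346–352.

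Davydov, O., Kozynenko, O. and Skorokhodov, D. (2020) Optimal approximation order of piecewise constants on convex partitions. *J. Complexity*, **58**; arXiv:1904.09005.

Efron, B. (2004) The estimation of prediction error: covariance penalties and cross-validation. *J. Amer. Statist. Assoc.*, **99**, 619–632.

Gayraud, G. and Rousseau, J. (GR) Nonparametric Bayesian estimation of level sets. Working paper, CREST.

Gayraud, G. and Rousseau, J. (2005) Rates of convergence for a Bayesian level set estimation. *Scand. J. Statist.*, **32**, 639–660.

Ghosal, S., Ghosh, J.K. and van der Vaart, A.W. (2000) Convergence rates of posterior distributions. *Ann. Statist.*, **28**, 500–531.

Hartigan, J.A. (1975) *Clustering Algorithms.* New York: Wiley.

Heikkinen, J. and Arjas, E. (1998) Non-parametric Bayesian estimation of a spatial Poisson intensity. *Scand. J. Statist.*, **25**, 435–450.

Kochurov, A.S. (1995) Approximation by piecewise constant functions on the square. *East J. Approx.*, **1**, 463–478.

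Kohn, R.V. and Müller, S. (1994) Surface energy and microstructure in coherent phase transitions. *Comm. Pure Appl. Math.*, **47**, 405–435.

Li, W. and Ghosal, S. (2021) Posterior contraction and credible regions for level sets. *Electron. J. Statist.*, **15**, doi:10.1214/21-EJS1846.

Liu, L., Li, D. and Wong, W.H. (2017) Convergence rates of a partition based Bayesian multivariate density estimation method. *Advances in Neural Information Processing Systems*, **30**, 4738–4746.

Polonik, W. (1995) Measuring mass concentrations and estimating density contour clusters: an excess mass approach. *Ann. Statist.*, **23**, 855–881.

Reiss, M. and Schmidt-Hieber, J. (2020) Nonparametric Bayesian analysis of the compound Poisson prior for support boundary recovery. *Ann. Statist.*, **48**; arXiv:1809.04140.

Ročková, V. and van der Pas, S. (2020) Posterior concentration for Bayesian regression trees and forests. *Ann. Statist.*, **48**, 2108–2131.

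Rousseau, J. and Szabó, B. (2020) Asymptotic frequentist coverage properties of Bayesian credible sets for sieve priors. *Ann. Statist.*, **48**; arXiv:1609.05067.

Šidák, Z. (1967) Rectangular confidence regions for the means of multivariate normal distributions. *J. Amer. Statist. Assoc.*, **62**, 626–633.

Tsybakov, A.B. (1997) On nonparametric estimation of density level sets. *Ann. Statist.*, **25**, 948–969.

Watanabe, S. (2010) Asymptotic equivalence of Bayes cross validation and widely applicable information criterion in singular learning theory. *J. Mach. Learn. Res.*, **11**, 3571–3594.
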